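# Peak input limits for fully distributed prescribed-time coordination of cooperative-antagonistic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the control amplitude needed to coordinate single integrators by a prescribed time $T$ when the graph is unknown. We consider signed digraphs with at most $N$ agents and weights $\pm1$, and measure the worst-case ratio of the peak input to the initial state in the maximum norm. For the protocol of Zhu et al., this ratio is at least $2(N-1)!/T$ for every choice of parameters. Among time-varying gains common to all agents and chosen from $N$ and $T$, the optimal ratio is shown to be $\Theta(N\log^2N/T)$, and an explicit gain attains this order. A series test gives the additional cost when $N$ is unknown. Unequal gains help little: every memoryless linear protocol with nonnegative edge gains, chosen from $N$, $T$, the agent's own label and its numbered incoming edges, has ratio $\Omega(N\log N/T)$. This holds already on cooperative graphs with a spanning tree, where knowledge of the tree gives $O(\log N/T)$. The bounds carry over to bounded disturbances under integral sliding mode compensation.

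## I. Introduction

Cooperative-antagonistic networks (CANs) describe agents whose interactions may be friendly or hostile, and are modeled by signed digraphs. Depending on the signs and the connectivity, Laplacian feedback leads to stability, bipartite consensus, interval bipartite consensus or bipartite containment [1], [2], [4].

Prescribed-time coordination control (PTCC) requires these behaviors to be reached at a time $T$ selected in advance. For cooperative networks, Wang et al. [3] achieved this with a gain that grows like $1/(T-t)$. Zhu et al. [4] extended the approach to arbitrary fixed signed digraphs and rejected disturbances by a sliding mode. Their protocol is fully distributed, since no parameter has to be adapted to the graph.

The size of the input is not estimated in [4]. The bounded-input guarantee of [3] for undirected graphs uses a gain condition involving the algebraic connectivity; see also [5]. When the Laplacian is unknown, a distributed observer is used in [6]. The known converse results concern other quantities. The gain must be unbounded [7] and in fact nonintegrable [8], and a class of prescribed-time laws is fragile under measurement noise [9]. As noted in [8], bounds on the gain are not bounds on the input. To our knowledge, no earlier work determines how the input must grow with the size of an unknown network.

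This article asks how far the protocol of [4] can be improved in that respect. All graphs have at most $N$ agents and weights $\pm1$, and inputs are measured relative to the initial state. The contributions are as follows.

1. The gain of [4] needs a worst-case input of at least $2(N-1)!/T$. The best gain common to all agents needs $\Theta(N\log^2N/T)$ when $N$ is known (Proposition 1 and Theorem 2). The lower bound extends to identical smooth nonlinear laws that treat the relative states symmetrically (Corollary 1).
2. A common gain that does not depend on $N$ can achieve $O(N\log^2N\,\phi(N)/T)$, for a continuous nondecreasing $\phi\ge1$, if and only if $\sum_N1/(N\log N\,\phi(N))$ converges (Theorem 3).
3. Memoryless linear protocols with separate nonnegative gains on all edges need $\Omega(N\log N/T)$ if each agent knows only $N$, $T$, its label and its numbered incoming edges. They need $\Omega(N/(RT))$ if each agent knows its labeled $R$-hop upstream neighborhood and $2R+1<N$ (Theorem 1). On the cooperative graphs used for these bounds, knowledge of a spanning tree gives $O(\log N/T)$ (Proposition 2). The price of a fully distributed design of this kind is therefore exponential.

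Several tools are borrowed. Time transformations are standard in this area [10]. Our slow graphs are variants of the ladder-like digraphs that are extremal in [11]. Lemma 2 adapts to trajectories the polygon argument that Dmitriev and Dynkin [12] used for eigenvalues. Proposition 2 imitates parallel tree contraction [13], and the disturbance compensation is that of [4], initialized as in [14].

Section II gives the preliminaries and the problem. Section III contains the main results, Section IV evaluates them on examples, and Section V concludes.

*Notations:* $\mathscr I_N=\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## II. Preliminaries and Problem Statement

### A. Basic Concepts of Signed Graphs

Let $\mathbb S_N$, $N\ge2$, be the family of signed digraphs without self-loops whose agents form a subset of $\mathscr I_N$ and whose weights $w_{kl}$ lie in $\{0,\pm1\}$. Agent $k$ *listens to* $l$ if $w_{kl}\neq0$, in which case there is an edge from $l$ to $k$. The set of such $l$ is $\mathscr N_k$, and $\mathscr D_k=|\mathscr N_k|$. The Laplacian is defined by
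$$(\mathscr Ly)_k=\mathscr D_ky_k-\sum_{l\in\mathscr N_k}w_{kl}y_l .$$

A graph is *cooperative* if it has no negative weight. It is *quasi-strongly connected* if some agent has a path to every other agent. The members of $\mathbb S_N$ with both properties form the family $\mathbb S_N^+$. A *closed strong component* (CSC) is a strong component with no incoming edge. Every agent can be reached from some CSC.

### B. Useful Lemmas

**Lemma 1.** *Let $\mathscr L$ belong to a graph in $\mathbb S_N$ with $n$ agents.*

1. *$\|\mathscr L\|\le2(n-1)$, and $\|e^{-s\mathscr L}\|\le1$ for $s\ge0$.*
2. *$\|y\|\le(4n)^n\|\mathscr Ly\|$ for every $y$ in the range of $\mathscr L$.*
3. *If every agent can be reached from a set $S$ by a path of length at most $\ell$, then $\|y\|\le\max_{k\in S}|y_k|+N^\ell\|\mathscr Ly\|$ for all $y$.*

*Proof.* 1) In row $k$, the diagonal entry is $\mathscr D_k\le n-1$, and the moduli of the other entries sum to $\mathscr D_k$. This gives the first bound and shows that the logarithmic norm of $-\mathscr L$ is zero.

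2) Since $e^{-s\mathscr L}$ is bounded, a zero eigenvalue is semisimple. Write the characteristic polynomial as $z^jq(z)$, where $q(z)=\sum_iq_iz^i$ and $q_0\ne0$. Then $q(\mathscr L)y=0$ on the range of $\mathscr L$. The coefficient $q_0$ is an integer, and the roots of $q$ have modulus at most $2n$. Hence
$$\|y\|\le\sum_{i\ge1}|q_i|(2n)^{i-1}\|\mathscr Ly\|\le(4n)^n\|\mathscr Ly\|.$$

3) Put $\beta_k=\|y\|-|y_k|\ge0$. The inequality $\mathscr D_k|y_k|\le\|\mathscr Ly\|+\sum_{l\in\mathscr N_k}|y_l|$ gives $\beta_l\le N\beta_k+\|\mathscr Ly\|$ for each $l\in\mathscr N_k$. Start at an agent with $\beta_k=0$ and follow a path backward to $S$. ∎

**Lemma 2.** *Let $z_1,\dots,z_n$ be real $C^2$ functions on a compact interval $J$ with $|z_j|\le1$. Let $v>0$ and*
$$H(\tau,a)=\max_j\,[\dot z_j(\tau)+az_j(\tau)].$$
*Suppose that for all $\tau\in J$:*

- *(i) $v\le H(\tau,0)\le4v$;*
- *(ii) $\ddot z_j(\tau)+a\dot z_j(\tau)\le v^2/(32n)$ whenever $0\le a\le v/4$ and $j$ attains $H(\tau,a)$.*

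*Then $J$ has length at most $112n/v$.*

*Proof.* Let $A=v/4$ and $F(\tau)=\int_0^AH(\tau,a)\,da$. For $a\in[0,A]$ we have $3v/4\le H\le17v/4$, so $F$ varies within an interval of length $7Av/2$. Also, every maximizing index satisfies $\dot z_j\ge3v/4-A=v/2$.

The function $H$ is Lipschitz. At almost every $(\tau,a)$, the derivative $\partial_\tau H$ exists and equals $\ddot z_j+a\dot z_j$ for every maximizing $j$.

For fixed $\tau$, the interval $[0,A]$ splits into at most $n$ subintervals $[\alpha,\beta]$, on each of which one index $j$ is maximizing. Applying (ii) at the endpoint $\beta$ gives
$$\ddot z_j+a\dot z_j\le\frac{v^2}{32n}-(\beta-a)\frac v2,\qquad a\in[\alpha,\beta].$$
The squared lengths of the subintervals sum to at least $A^2/n$. Therefore, almost everywhere,
$$\dot F\le\frac{Av^2}{32n}-\frac{vA^2}{4n}=-\frac{Av^2}{32n}.$$
Integration over $J$ proves the claim. ∎

For a function $g$ on $[0,T)$, write $s(t)=\int_0^tg$.

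**Lemma 3.** *Let $m:[0,\infty)\to(0,\infty)$ be continuous with $I=\int_0^\infty m<\infty$.*

1. *Some continuous $g>0$ satisfies $s(t)\to\infty$ as $t\to T^-$ and $g(t)m(s(t))\equiv I/T$.*
2. *If $g$ is piecewise continuous and $s(t)\to\infty$ as $t\to T^-$, then $\sup_{t:\,s(t)\ge0}|g(t)|m(s(t))\ge I/T$.*

*Proof.* For 1), define $s(t)$ by $\int_0^{s(t)}m=It/T$ and set $g=\dot s$. For 2), observe that $\int_0^{\max\{s(t),0\}}m$ moves from $0$ to $I$ in time $T$. ∎

### C. Problem Statement

The agents obey
$$\dot x_k=u_k+d_k,\qquad|d_k(t)|\le\delta,\tag{1}$$
with measurable disturbances $d_k$. The *nominal* CAN has $d_k=0$. Let $X$ and $U$ be the vectors of states and inputs. We study the protocols
$$u_k=\sum_{l\in\mathscr N_k}a_{kl}(t)\,(w_{kl}x_l-x_k),\qquad a_{kl}(t)\ge0,\tag{2}$$
and the *common-gain* protocols
$$U=-g(t)\mathscr LX.\tag{3}$$
Gains are piecewise continuous and right-continuous on $[0,T)$, and are zero for $t\ge T$. Nonnegativity in (2) means that the controller preserves the sign of each interaction. No sign condition is imposed on $g$. On $[0,T)$, the protocol of [4] is (3) with
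$$g(t)=\rho_1+\frac{\rho_2\kappa}{T-t},\qquad\rho_1,\rho_2,\kappa>0.\tag{4}$$

**Definition 1.** A protocol *achieves PTCC* on a family of graphs if, for every graph and every $X(0)$, the nominal state converges as $t\to T^-$ to a vector in the kernel of $\mathscr L$. Its *peak factor* on the family is
$$P=\sup\{\|U(t)\|:\ 0\le t<T,\ \|X(0)\|\le1,\ \text{the graph is in the family}\}.$$

The kernel of $\mathscr L$ consists of the final configurations described in [4]. On $\mathbb S_N^+$, PTCC is ordinary consensus at time $T$.

**Definition 2.** A protocol (2) is

1. *port-local* if each agent's incoming edges carry an arbitrary numbering, supplied with the graph, and the gain on the $i$th edge of agent $k$ depends only on $t,N,T,k,i$ and the list of signs of these edges;
2. *$R$-local*, for an integer $R\ge1$, if the gains of agent $k$ depend only on $t,N,T,k$ and the labeled, signed in-neighbor lists of all agents that have a path of length less than $R$ to $k$, including $k$ itself.

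A protocol (3) with $g\ge0$ is of both types. The problem is to find the smallest peak factor compatible with PTCC.

## III. Main Results

### A. Peak input without disturbances

We begin with the gain (4).

**Proposition 1.** *Let $N\ge3$. The peak factor of (3), (4) on $\mathbb S_N^+$ is infinite if $\rho_2\kappa<(N-2)!$. For all parameters it is at least $2(N-1)!/T$.*

*Proof.* Let agent $N$ listen to nobody, and let agent $k<N$ listen to $1,\dots,k-1$ and $k+1$. The block $\mathscr L_F$ of $\mathscr L$ belonging to the first $N-1$ agents is a nonsingular M-matrix, so $\mathscr L_F^{-1}\ge0$.

Let $z$ be the first column of $\mathscr L_F^{-1}$, and put $z_N=0$. Then $z_1-z_2=1$. Inductively, for $2\le k<N$,
$$z_k-z_{k+1}=\sum_{l<k}(z_l-z_k)\ge(k-1)(z_{k-1}-z_k)>0.$$
Thus $z_1\ge(N-2)!$. The Perron root of $\mathscr L_F^{-1}$ is at least its diagonal entry $z_1$. Hence $\mathscr L$ has a real eigenvalue $\lambda$ with $0<\lambda\le1/(N-2)!$.

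Along a corresponding eigenvector, the input is proportional to $g(t)e^{-\rho_1\lambda t}(1-t/T)^{\rho_2\kappa\lambda}$. This is bounded only if $\rho_2\kappa\lambda\ge1$, which requires $\rho_2\kappa\ge(N-2)!$. In that case $P\ge g(0)\|\mathscr L\|\ge(N-2)!\cdot2(N-1)/T$. ∎

Next we show that no local choice of edge gains gives a small peak factor. Fix a protocol (2) that achieves PTCC on $\mathbb S_N^+$ with peak factor $P<\infty$.

A *configuration* is a graph in $\mathbb S_N^+$ whose agents are divided into two nonempty classes.

- *Outer* agents start at $1$ and listen only to outer agents, so they remain at $1$.
- *Inner* agents start at $0$. One of them is the *observer* $o$.

An edge from an outer agent to an inner agent is *open*. Let $\theta$ be the first time at which $x_o=1/2$. Since consensus forces $x_o\to1$, we have $\theta<T$.

A configuration $\mathcal C'$ *extends* $\mathcal C$ if it has the same observer and the inner agents of $\mathcal C$ remain inner, with the same incoming edges and the same gains. The open edges of $\mathcal C$ are allowed to start at different agents in $\mathcal C'$, and to carry different signals.

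**Lemma 4.**

1. *If $\mathcal C'$ extends $\mathcal C$, then $\theta'\ge\theta$.*
2. *Partition the open edges of $\mathcal C$ into $E_1$ and $E_2$. For $i=1,2$, let $\mathcal C_i$ extend $\mathcal C$. Suppose that in $\mathcal C_i$ the signals on $E_{3-i}$ never exceed $\max_{\tau\le t}x_o(\tau)$, where $x_o$ is the observer's state in $\mathcal C_i$. Then $\max\{\theta_1,\theta_2\}\ge\theta+1/(8P)$.*

*Proof.* Regard the signals on the open edges of $\mathcal C$ as inputs to the subsystem of its inner agents. This subsystem has zero initial state, nonnegative off-diagonal coefficients and nonnegative input coefficients. So $x_o$ is a linear, causal, order-preserving function of the inputs. This function is the same in every extension.

In $\mathcal C$ all inputs equal $1$, whereas in an extension they lie in $[0,1]$. Thus the observer's state in an extension never exceeds its state in $\mathcal C$. This proves 1).

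Let $\alpha_i$ be the response at time $\theta$ to the input that equals $1$ on $E_i$ and $0$ on $E_{3-i}$. Then $\alpha_1+\alpha_2=1/2$, so $\alpha_i\le1/4$ for some $i$. In $\mathcal C_i$ we have $x_o\le1/2$ on $[0,\theta]$, and hence the signals on $E_{3-i}$ are at most $1/2$ on this interval. Therefore, in $\mathcal C_i$,
$$x_o(\theta)\le\alpha_i+\tfrac12\alpha_{3-i}=\tfrac14+\tfrac12\alpha_i\le\tfrac38.$$
Since $\theta_i\ge\theta$ and $|\dot x_o|\le P$, claim 2) follows. ∎

**Theorem 1.** *Let a protocol (2) achieve PTCC on $\mathbb S_N^+$ with peak factor $P$.*

1. *If it is port-local, then for every integer $b\ge1$,*
$$P\ge\frac{b\,(N-1-2^{b+1})}{8T}.$$
*In particular, $P\ge(\tfrac18-o(1))N\log_2N/T$.*
2. *If it is $R$-local, then*
$$P\ge\frac1{8T}\Big\lfloor\frac{N-1}{2R+1}\Big\rfloor .$$
*Only graphs with in-degrees at most two are needed for this bound.*

*Proof.* We may assume that $P<\infty$ and that the stated bounds are positive.

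1) Put $D=2^b$. The outer agents are a leader, which listens to nobody, and $D$ *sources*, which listen only to the leader. The inner agents are $D$ *relays*, which listen only to $o$, and a growing list of *hubs* with $D$ incoming edges each. The first hub is $o$. Initially it is the only hub, and its $i$th edge starts at source $i$.

To *close* the $i$th edge of a hub, attach it to relay $i$ instead of source $i$. Port-locality implies that no gain changes. A relay starts at $0$ and listens only to $o$, so its state never exceeds the running maximum of $x_o$.

Divide the open edges of the newest hub into two equal parts. By Lemma 4, closing a suitable part increases $\theta$ by at least $1/(8P)$. After $b$ such steps, one open edge remains. Attach it to a new hub whose $i$th edge starts at source $i$ for every $i$. This is an extension, so $\theta$ does not decrease. Repeat the procedure with the new hub.

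Every graph constructed lies in $\mathbb S_N^+$. Indeed, the leader reaches the newest hub through a source, then all earlier hubs, and then the relays. The same sources and relays serve all hubs, so there is room for $N-1-2D$ hubs. Hence
$$T>\theta\ge\frac{b(N-1-2D)}{8P}.$$
For the asymptotic statement, take $b=\lfloor\log_2(N/\log_2N)\rfloor$.

2) Now each hub listens to the last agents of two private directed paths with $R$ agents each. Every agent of such a path listens only to its predecessor. When a hub is created, its two paths are outer, and their first agents listen to the leader. The first hub is again $o$.

To close a path, make its agents inner and let its first agent listen to $o$. Its states then never exceed the running maximum of $x_o$. After closing one path, make the other path inner and let its first agent listen to a new hub with two new outer paths.

In either operation, the only existing in-neighbor list that changes is that of the first agent of an outer path. Every path from this agent to a previously inner agent has length at least $R$. So the previously inner agents keep their gains, and both operations are extensions.

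By Lemma 4, each hub increases $\theta$ by at least $1/(8P)$ if the right path is closed. A hub and its paths use $2R+1$ agents, which proves the bound. ∎

**Remark 1.** The proof only requires the observer to move halfway to the leader before time $T$. Theorem 1 therefore also applies to approximate convergence with bounded gains.

The next result shows that the obstruction is a lack of information.

**Proposition 2.** *Suppose that each graph in $\mathbb S_N^+$ is supplied with a spanning tree, and that every agent knows $N$, $T$, its parent and its depth. Then some protocol (2) achieves PTCC with $P\le(2\log_2N+4)/T$.*

*Proof.* Let $\nu(j)$ be the exponent of $2$ in the integer $j$, and put $\gamma_\nu=N^{-3\nu}$. The root uses zero gains. An agent of depth $j\ge1$ uses the gain $g(t)\gamma_{\nu(j)}$ on its parent edge and zero on its other edges. In the time variable $s$, the states along a path from the root satisfy $x_j'=\gamma_{\nu(j)}(x_{j-1}-x_j)$. They converge to the root's state as $s\to\infty$.

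Let $f_\nu(s)=\gamma_\nu e^{-\gamma_\nu s}$ for $s\ge0$, and let $f_{i,j}$ be the convolution $f_{\nu(i)}*\dots*f_{\nu(j)}$. Taking Laplace transforms gives
$$x_j'(s)=\sum_{i=1}^j\big(x_{i-1}(0)-x_i(0)\big)f_{i,j}(s).\tag{5}$$

The maximum $\nu(i,j)$ of $\nu$ on $\{i,\dots,j\}$ is attained only once. Thus $f_{i,j}$ is the density of an exponential variable with rate $\gamma=\gamma_{\nu(i,j)}$, plus an independent nonnegative variable with mean at most $N^{-2}/\gamma$. Shifting an exponential density of rate $\gamma$ by $a$ changes it by at most $2\gamma a$ in $L^1$. Hence $\|f_{i,j}-f_{\nu(i,j)}\|_{L^1}\le2N^{-2}$.

For fixed $j$, the number $\nu(i,j)$ is monotone in $i$. After replacing $f_{i,j}$ by $f_{\nu(i,j)}$ in (5), the coefficient of each $f_\nu$ is therefore a telescoping sum. For $\|X(0)\|\le1$ we obtain
$$|x_j'(s)|\le m(s):=2\sum_{0\le\nu\le\log_2N}f_\nu(s)+2\sum_{1\le i\le l<N}|f_{i,l}(s)-f_{\nu(i,l)}(s)|.$$
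The function $m$ depends only on $N$, and $\int_0^\infty m\le2\log_2N+4$. Choose $g$ by Lemma 3. ∎

We now determine the exact order for a common gain. Under (3),
$$X(t)=e^{-s(t)\mathscr L}X(0),\qquad U(t)=-g(t)\mathscr Le^{-s(t)\mathscr L}X(0).$$
The peak factor on $\mathbb S_N$ is thus $\sup_t|g(t)|M_N(s(t))$, where
$$M_N(s)=\max_{\mathbb S_N}\|\mathscr Le^{-s\mathscr L}\|.$$
The function $M_N$ is continuous and positive. The next two lemmas estimate it from above and below.

**Lemma 5.** *Let $N\ge2$, $s\ge0$ and $\psi=1+s$. Then*
$$M_N(s)\le\frac{CN\ln N}{\psi\,(1+\ln\psi)},\tag{6}$$
$$M_N(s)\le C\psi^{-3/2}\quad\text{if }\psi\ge N^{6N}.\tag{7}$$

*Proof.* Fix a graph, let $x(\tau)=e^{-\tau\mathscr L}x(0)$ with $\|x(0)\|\le1$, and put $V(\tau)=\|\dot x(\tau)\|$. For every constant $a$, the function $y=\dot x+ax$ solves $\dot y=-\mathscr Ly$. Hence $\|y\|$ is nonincreasing, and in particular so is $V$.

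*Step 1: a bound valid at all times.* Apply Lemma 2 to the at most $2N$ functions $\pm x_k$, on the part of $[0,s]$ where $v\le V\le2v$. Here $H=\|\dot x+ax\|$ is nonincreasing in $\tau$. A maximizing branch therefore has nonpositive derivative, so (ii) holds. This part of $[0,s]$ has length at most $224N/v$. If $V(s)>0$, summing over $v=2^iV(s)$, $i\ge0$, gives $s\le448N/V(s)$. Thus
$$M_N(s)\le448N/s.\tag{8}$$
By Lemma 1(2) and (8),
$$M_N(s)\le(4N)^NM_N(s/2)^2\le(4N)^N(896N/s)^2\le CN^{3N}s^{-2},$$
which implies (7).

*Step 2: fewer agents matter at late times.* Let $N\ge1344$, let $\ell\ge1$ be an integer, and let $s\ge N^{2\ell+20}$. We claim that
$$V(2s)\le\frac{2+1792N/\ell}{s}.\tag{9}$$

Choose one root in each CSC, and define the depth of an agent as its distance from the set of roots. Let $S_0$ consist of the roots of CSCs with at most $\ell$ agents. Let $S_1$ consist of the other roots, together with the agents in a least populated residue class of depth modulo $\ell$. Then $|S_1|\le2N/\ell$, and every agent is reached from $S_0\cup S_1$ in fewer than $\ell$ steps.

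Put $\omega=N^2/s$ and $\eta=2N^{2\ell}\omega^2$, so that $\eta\le2N^{-16}/s$. For $\tau\ge s$ and $j=1,2,3$, (8) gives
$$\|x^{(j)}(\tau)\|\le M_N(\tau/j)^j\le\omega^j .$$
A CSC evolves autonomously. Applying Lemma 1(2) within it gives $|\dot x_k(\tau)|\le(4N)^\ell\omega^2\le\eta$ for $k\in S_0$ and $\tau\ge s$.

Fix $v\ge1/s$, and suppose that the interval
$$J_v=\{\tau\in[s,2s]:2v\le V(\tau)\le4v\}$$
is nonempty. Then $v\le\omega$ and $\eta\le v/4$. For $0\le a\le v/4$, the function $y=\dot x+ax$ satisfies $\|\dot y\|\le2\omega^2$ and $\|\ddot y\|\le2\omega^3$ on $[s,\infty)$. On $J_v$ we have $\|y\|\ge7v/4$, while $|y_k|\le v/2$ for $k\in S_0$. Since $N^\ell\|\mathscr Ly\|\le\eta$, Lemma 1(3) shows that $S_1$ is nonempty and that
$$\max_{k\in S_1}|y_k|\ge\|y\|-\eta\quad\text{on }J_v.\tag{10}$$

We apply Lemma 2 on $J_v$ to the functions $\pm x_k$, $k\in S_1$. Their number $n$ is at most $\min\{2N,4N/\ell\}$. Condition (i) follows from (10) with $a=0$.

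To check (ii), let $\xi=\pm y_k$ be a maximizing branch at $\tau$. For every $\epsilon>0$, Taylor's formula, monotonicity of $\|y\|$ and (10) give
$$\xi(\tau)+\epsilon\dot\xi(\tau)-\epsilon^2\omega^3\le\xi(\tau+\epsilon)\le\|y(\tau)\|\le\xi(\tau)+\eta.$$
Optimizing over $\epsilon$ yields
$$\dot\xi(\tau)\le2\sqrt{\eta\omega^3}\le2\sqrt2\,N^{-5}s^{-2}\le\frac{v^2}{64N}\le\frac{v^2}{32n}.$$
Hence $J_v$ has length at most $448N/(\ell v)$.

If $V(2s)\ge2/s$, the intervals $J_v$ with $v=2^{i-1}V(2s)$, $i\ge0$, cover $[s,2s]$. Summing their lengths gives $s\le1792N/(\ell V(2s))$. This proves (9).

*Step 3: proof of (6).* Lemma 1(1) and (8) give $M_N(s)\le450N/\psi$. This proves (6) when $s\le2N^{40}$. It also proves (6) in the bounded range $N<1344$, $\psi\le N^{6N}$. For $\psi\ge N^{6N}$, (6) follows from (7).

In the remaining range, apply (9) with $s/2$ in place of $s$ and
$$\ell=\Big\lfloor\frac{\ln(s/2)}{4\ln N}\Big\rfloor .$$
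Here $10\le\ell\le3N/2$ and $N^{2\ell+20}\le N^{4\ell}\le s/2$. We obtain $M_N(s)\le CN/(\ell s)$, which is (6). ∎

**Lemma 6.** *For all sufficiently large $N$ and all $s\in[N^{\sqrt N},N^{N/10}]$, some cooperative, strongly connected graph in $\mathbb S_N$, with every in-degree equal to $D=\lfloor\sqrt N\rfloor$, satisfies*
$$\|\mathscr Le^{-s\mathscr L}\|\ge\frac{N\ln N}{740\,s\ln s}.$$

*Proof.* We arrange slow clusters in a ring, so that a weakly damped wave travels around it.

Take integers $m\ge2$, $h\ge1$ and $1\le p\le D$. Each of $m$ cyclically ordered clusters has $D$ *base* agents and $h$ *ladder* agents $c_1,\dots,c_h$, connected as follows.

- A base agent listens to the other base agents of its cluster and to $c_1$.
- For $i<h$, agent $c_i$ listens to $D-1$ base agents of its cluster and to $c_{i+1}$.
- Agent $c_h$ listens to $D-p$ base agents of its cluster and to $p$ base agents of the next cluster.

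All weights are $+1$. The graph is strongly connected, has $m(D+h)$ agents, and has all in-degrees equal to $D$.

Let $\zeta=e^{2\pi\mathrm i/m}$. Consider a vector equal to $\zeta^j$ on the base agents of cluster $j$, and to $\zeta^j(1-y_i)$ on its agent $c_i$. It is an eigenvector with eigenvalue $\lambda$ exactly when
$$y_1=\lambda,\qquad y_{i+1}=\lambda+(D-\lambda)y_i\ \ (i<h),\qquad p(1-\zeta)=\lambda+(D-\lambda)y_h.$$
Put $Q(\lambda)=\sum_{i=0}^h(D-\lambda)^i$, $K=Q(0)/p$ and $\lambda_0=(1-\zeta)/K$. Then $K\ge D^{h-1}$, and every solution of
$$\lambda\,Q(\lambda)/Q(0)=\lambda_0\tag{11}$$
is an eigenvalue. Note that
$$\frac4{mK}\le|\lambda_0|\le\frac{2\pi}{mK},\qquad\operatorname{Re}\lambda_0\le\frac{2\pi^2}{m^2K}.$$

Assume $D\ge51$, so that $16\pi h<D^h$. On the circle $|\lambda-\lambda_0|=|\lambda_0|/m$ we have $|\lambda|\le2|\lambda_0|$, and hence
$$\Big|\frac{Q(\lambda)}{Q(0)}-1\Big|\le\Big(1+\frac{|\lambda|}D\Big)^h-1\le\frac{8\pi h}{mD^h}<\frac1{2m}.$$
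By Rouché's theorem, comparing with $\lambda-\lambda_0$, equation (11) has a solution inside this circle. It satisfies
$$|\lambda|\ge\frac2{mK},\qquad\operatorname{Re}\lambda\le\frac{27}{m^2K}.\tag{12}$$

It remains to select the parameters. Put $r=\ln s/\ln N\in[\sqrt N,N/10]$ and $m=\lfloor N/(5r)\rfloor$. Then $m\ge2$ and $m\ge N/(10r)$.

As $h$ and $p$ vary, the values of $K$ are unbounded, the smallest is at most $2$, and consecutive values have ratio at most $2$. We can therefore arrange that $27s\le m^2K\le54s$. Then $D^{h-1}\le54s$. For large $N$ we have $D\ge N^{1/3}$, and so $h\le3r+4\le4r$. Since $D\le r$, the graph has at most $5rm\le N$ agents.

Finally, the norm dominates the spectral radius, so (12) gives
$$\|\mathscr Le^{-s\mathscr L}\|\ge|\lambda|e^{-s\operatorname{Re}\lambda}\ge\frac m{27e\,s}\ge\frac N{740\,rs}.\qquad∎$$

**Theorem 2.** *Let $N\ge2$ and $T>0$.*

1. *Among common gains that achieve PTCC on $\mathbb S_N$, the least peak factor is $T^{-1}\int_0^\infty M_N(s)\,ds$. It is at least $cN\ln^2N/T$.*
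2. *The gain $g=\dot\psi$, where*
$$\psi(t)=\Big(\frac T{T-t}\Big)^2\exp\big(N^{8t/T}-1\big),\tag{13}$$
*achieves PTCC on $\mathbb S_N$ with $P\le CN\ln^2N/T$. It produces the same final state as (4).*

*Proof.* By (7), $M_N$ is integrable on $[0,\infty)$ and tends to zero. Thus $e^{-s\mathscr L}X(0)$ converges, as $s\to\infty$, to a vector in the kernel of $\mathscr L$. Every gain with $s(t)\to\infty$ therefore achieves PTCC, and all such gains give the same final state. Conversely, the graph with one leader and one follower shows that $s(t)\to\infty$ is necessary.

1) Lemma 3 gives the formula for the least peak factor. For large $N$, Lemma 6 gives
$$\int_0^\infty M_N\ge\frac{N\ln N}{740}\int_{N^{\sqrt N}}^{N^{N/10}}\frac{ds}{s\ln s}=\frac{N\ln N}{740}\,\ln\frac{\sqrt N}{10}.$$
The finitely many remaining $N$ are covered by decreasing $c$.

2) Here $s=\psi-1\to\infty$ and
$$g\le\psi\Big[\frac2{T-t}+\frac{8\ln N}T(1+\ln\psi)\Big].$$
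For $t\le T/2$, (6) gives $gM_N(s)\le CN\ln^2N/T$. For $t\ge T/2$, we have $\psi\ge e^{N^4-1}\ge N^{6N}$ and $\psi^{-1/2}\le(T-t)/T$. Then (7) gives $gM_N(s)\le C\ln N/T$. ∎

The graphs in Lemma 6 are regular. Consequently, the lower bound survives both degree-dependent tuning and smooth nonlinearities.

**Corollary 1.** *Let $N$ be sufficiently large and $D=\lfloor\sqrt N\rfloor$. Suppose that every agent with $D$ in-neighbors, all cooperative, uses the same law*
$$u_k=f\big(t,(x_l-x_k)_{l\in\mathscr N_k}\big).$$
*Assume that $f$ is symmetric in its last $D$ arguments, and that $f$ and its gradient in these arguments are continuous on $[0,T)\times\mathbb R^D$. Suppose that on every graph of Lemma 6, for all sufficiently small $X(0)$, consensus is reached at time $T$ and $\|U(t)\|\le P\|X(0)\|$. Then $P\ge cN\ln^2N/T$.*

*Proof.* Taking $X(0)=0$ gives $f(t,0)=0$. By symmetry, the partial derivatives of $f$ at the origin share a value $g(t)$. Let $X(0)=\epsilon Z$ with $\epsilon\to0$. For each $t<T$,
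$$X(t)/\epsilon\to e^{-s(t)\mathscr L}Z,\qquad U(t)/\epsilon\to-g(t)\mathscr Le^{-s(t)\mathscr L}Z.$$
Hence $|g(t)|\,\|\mathscr Le^{-s(t)\mathscr L}\|\le P$.

Consensus at time $T$ and the input bound imply $\|\mathscr LX(t)\|\le\|\mathscr L\|P(T-t)\|X(0)\|$. Passing to the limit shows that $\mathscr Le^{-s(t)\mathscr L}\to0$ as $t\to T^-$. Since $\mathscr L$ has a nonzero eigenvalue with nonnegative real part, $s(t)\to\infty$. Apply Lemma 3(2) to the maximum of $\|\mathscr Le^{-s\mathscr L}\|$ over these graphs, and integrate Lemma 6 as in Theorem 2. ∎

The gain (13) uses an upper bound on the number of agents. The next theorem gives the exact cost of doing without one.

**Theorem 3.** *Let $\phi:[1,\infty)\to[1,\infty)$ be continuous and nondecreasing. There is a single common gain, independent of $N$, that achieves PTCC on every $\mathbb S_N$ with peak factor $O(N\ln^2N\,\phi(N)/T)$ if and only if*
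$$\sum_{N\ge2}\frac1{N\ln N\,\phi(N)}<\infty.\tag{14}$$

*Proof.* *Necessity.* Suppose that the peak factor is at most $BN\ln^2N\,\phi(N)/T$. For large $N$, the interval $[e^{N-1},e^N]$ lies in the range of Lemma 6, so $M_N(s)\ge\ln N/(740s)$ there. While $s(t)$ is in this interval,
$$\Big|\frac d{dt}\ln s(t)\Big|\le\frac{740BN\ln N\,\phi(N)}T.$$
Crossing the interval takes time at least $T/(740BN\ln N\,\phi(N))$. Since $s(t)\to\infty$, all these intervals are crossed before time $T$. This gives (14).

*Sufficiency.* Replacing $\phi(q)$ by $\min\{\phi(q),q\}$ preserves (14), so assume $\phi(q)\le q$. Put $\Lambda(r)=r\ln(1+r)\phi(r^{1/4})$. By (14) and the substitution $r=q^4$, the integral $I=\int_1^\infty dr/\Lambda(r)$ is finite. The solution of
$$\dot r=I\Lambda(r)/T,\qquad r(0)=1,$$
tends to infinity exactly at time $T$.

Set $\psi=e^{r-1}$ and $g=\dot\psi=I\psi\Lambda(r)/T$. If $\psi\le N^{6N}$, then $r\le N^4$, and (6) gives $gM_N(s)\le CIN\ln^2N\,\phi(N)/T$. Otherwise (7) gives $gM_N(s)\le CIe^{-r/2}\Lambda(r)/T\le CI/T$. ∎

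**Remark 2.** Without knowledge of $N$, the order $N\log^2N(\log\log N)^{1+\epsilon}/T$ is attainable by a common gain for every $\epsilon>0$. It is not attainable for $\epsilon=0$.

### B. Peak input with disturbances

Let $u_k^{nom}$ be a protocol (2) or (3). For the CAN (1), use the sliding variables of [4], initialized at zero as in [14]:
$$\begin{aligned}\sigma_k&=x_k+\varsigma_k,\qquad\dot\varsigma_k=-u_k^{nom},\qquad\varsigma_k(0)=-x_k(0),\\u_k&=u_k^{nom}-\mu\,\mathrm{sign}(\sigma_k),\qquad\mu>\delta.\end{aligned}\tag{15}$$
As in [4], each agent measures its own state. Solutions are understood in the sense of Filippov.

**Theorem 4.** *Suppose that $u^{nom}$ achieves PTCC on a family of graphs with peak factor $P$. Under (15), the states of (1) equal the nominal states for every admissible disturbance. Moreover, the bound*
$$\|U(t)\|\le P'\|X(0)\|+\mu\quad\text{for almost all }t$$
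*holds for all graphs in the family, all initial states and all disturbances if and only if $P'\ge P$.*

*Proof.* Whenever $\sigma_k\ne0$, we have $\frac d{dt}|\sigma_k|\le-(\mu-\delta)$. Since $\sigma_k(0)=0$, it follows that $\sigma_k\equiv0$, and hence $\dot x_k=u_k^{nom}$.

Also $\|U-U^{nom}\|\le\mu$, so the bound holds for $P'\ge P$. Conversely, the bound implies $\|U^{nom}\|\le P'\|X(0)\|+2\mu$. Scaling $X(0)$ to infinity gives $P\le P'$. ∎

**Remark 3.** All the upper and lower bounds for (2) and (3) therefore apply to (15). The controller of [4] contains an additional term proportional to $\sigma_k$. This term vanishes under the initialization in (15), so Proposition 1 applies to that controller as well.

## IV. Numerical Examples

The following values are evaluations of the proved bounds; no simulation is involved.

*Example 1.* The simulations in [4] use networks of $6$ and $16$ agents. By Proposition 1, bounded inputs on all graphs of these sizes require $\rho_2\kappa\ge24$ and $\rho_2\kappa\ge14!$, respectively. The peak factor of (4) is then at least $240/T$ and $2.6\times10^{12}/T$.

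*Example 2.* For $N=1024$, Theorem 1 with $b=6$ shows that every port-local protocol achieving PTCC on $\mathbb S_N^+$ has $P>671/T$. With a known spanning tree, Proposition 2 gives $P\le24/T$. For $N=2^{20}$ and $b=15$, the two bounds are $P>1.8\times10^6/T$ and $P\le44/T$.

## V. Conclusion

On signed digraphs with weights $\pm1$ and at most $N$ agents, redesigning the common gain of [4] reduces the worst-case peak input from at least factorial order to $\Theta(N\log^2N/T)$. No common gain improves on this order, and a series test gives the extra cost when $N$ is unknown. Port-local nonnegative edge gains can save at most one further factor of order $\log N$. On cooperative quasi-strongly connected graphs, knowledge of a spanning tree reduces the input to $O(\log N/T)$.

Whether port-local gains can actually save that last logarithm remains open. The lower bounds do not cover nominal controllers with memory, nonsmooth laws, or unequal edge gains of arbitrary sign. Corollary 1 bounds the ratio of input to initial state near the origin, so it does not exclude saturation at a fixed level.
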